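# Coarse-grained recordings of equilibrium random walkers distinguish exactly three depths of interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information measures are widely used to infer how the parts of a complex system interact, yet the centre of mass of uncoupled random walkers already passes a standard test for emergence. Here we ask how much interaction any measure can certify. We consider overdamped one-dimensional walkers at equilibrium in an arbitrary smooth potential. They are observed through an unknown instantaneous read-out with finitely many values, and recordings are compared up to limits of finite-dimensional distributions. Calling the size of the largest interacting group the *depth*, we prove that there are exactly three classes of behaviour: depth one, depth two, and depth three or more. The classes are separated by an inequality for mean squared displacements in non-positively curved spaces, with constants independent of the number of walkers, the potential and the read-out. Conversely, three walkers joined by anharmonic springs approximate every recording of every such system, so no recording can certify a higher-order mechanism. If the positions of $N\ge3$ walkers are themselves observed to finite accuracy, higher-order mechanisms can be certified when the bare diffusion constant is known, but not when it is unrestricted.

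## I. Introduction

Multivariate information theory offers many ways of describing collective dynamics, including transfer entropy [1], information decomposition [2] and causal emergence [3]. These quantities describe a system's *behaviour*, but they are often read as evidence about its *mechanism* [4, 5].

Liardi et al. [6] tested this reading on a chain of random walkers joined by harmonic springs. They found that the centre of mass satisfies the emergence criterion $\Psi>0$ even when the springs are removed. They also found that several measures reverse their dependence on the coupling when a macroscopic variable replaces a microscopic one. This matters because an experimenter often does not know which kind of variable has been recorded. They proposed looking for a measure that responds only to higher-order mechanisms.

Further examples show that synergy can arise without many-body terms [5], and that a many-to-one measurement can change the apparent order of an interaction [7]. Such examples leave a more basic question open. If the relation between the recorded variables and the parts is unknown, is there *any* behaviour that proves that the parts interact? If so, can behaviour reveal how many parts interact, or whether they do so beyond pairs?

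Here we answer these questions for overdamped walkers at equilibrium, with arbitrary smooth potentials and instantaneous finite-valued read-outs. Some recordings certify that at least two walkers interact, and others that at least three do. No recording certifies more than three, and none certifies a term beyond pairs. We also show that higher-order terms become detectable if the positions are observed and the diffusion constant is known.

Sec. II shows why a single time lag cannot suffice, and Sec. III defines the model. The results are stated in Sec. IV and related to earlier work in Sec. V. The longer proofs are in the appendices.

## II. A simple example

Each measure studied in Ref. [6] is computed from a joint law at two times. When the read-out is unknown, one such law cannot certify an interaction.

**Proposition 1.** *Let $X$ be a stationary reversible Markov process in continuous time, and let $V=f(X)$ take finitely many values. For any $\tau,\eta>0$ there are a single walker $Z$ in a harmonic trap and a function $f'$ such that $(f'(Z_0),f'(Z_\tau))$ is within total variation $\eta$ of $(V_0,V_\tau)$.*

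*Proof.* Given $X_{\tau/2}$, the variables $V_0$ and $V_\tau$ are independent and identically distributed. Their joint law is therefore within $\eta/3$ of a finite mixture $\sum_j q_j\,p_j\otimes p_j$.

Let $Z$ be a stationary Ornstein–Uhlenbeck process of unit variance, and cut the line into intervals of Gaussian masses $q_j$. Make $Z$ so slow that $Z_0$ and $Z_\tau$ lie in the same interval with probability at least $1-\eta/3$. The pair $(Z_0,Z_\tau)$ has a density. By the Riemann–Lebesgue lemma, as $n\to\infty$ the fractional parts of $nZ_0$ and $nZ_\tau$ become independent uniform variables, independent also of the intervals visited. On the $j$th interval, let $f'(z)$ use the fractional part of $nz$ to sample from $p_j$. ∎

The values of $V$ may list several discretised channels together with a macroscopic feature. One harmonic walker then reproduces their $\Psi$, one-step transfer entropy and integrated information at lag $\tau$, simultaneously and to any accuracy. A test for interaction must therefore compare different lags.

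## III. Model

A *system* of $N$ walkers is the stationary solution of

$$dX_t=-D\,\nabla U(X_t)\,dt+\sqrt{2D}\,dB_t,\qquad X_t\in\mathbb R^N. \tag{1}$$

Here $D>0$ is the bare diffusion constant, $U$ is smooth and $\int e^{-U}<\infty$. The process is reversible, with equilibrium law $\mu\propto e^{-U}$. We use three descriptions of its mechanism.

1. It has *depth at most $k$* if the walkers can be partitioned into groups $G$ of size at most $k$ with $U=\sum_G U_G(x_G)$. Depth one means that the walkers do not interact. The name is borrowed from entanglement depth [8].
2. It is *pairwise* if $U$ is a sum of terms involving at most two walkers. Otherwise it has a *higher-order mechanism*.
3. It is a *spring chain* if, for two smooth functions $\phi$ and $W$,

$$U(x)=\sum_{i=1}^N\phi(x_i)+\sum_{i=1}^{N-1}W(x_{i+1}-x_i). \tag{2}$$

With $\phi(x)=\theta x^2/2$ and $W(x)=\gamma x^2/2$, Eq. (2) gives the continuous-time model of Ref. [6].

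A *recording* is a process $V_t=f(X_t)$, where the read-out $f$ is a Borel map into a finite alphabet $S$. Throughout, convergence of processes means convergence in distribution at every finite set of times, and limits are required to be continuous in probability.

Let $\mathcal B_k$ be the set of limits of recordings of systems of depth at most $k$. The number of walkers, $U$, $D$ and $f$ may all vary along the sequence. Define $\mathcal B_\infty$ in the same way, with no restriction on depth. These sets are closed (App. A). Hence, if $V\notin\mathcal B_k$, finitely many probabilities of $V$, known to finite accuracy, exclude every system of depth at most $k$. This is the sense in which $V$ *certifies* a depth greater than $k$.

All Markov chains below are finite, stationary and in continuous time.

## IV. Results

### A. The hierarchy of depths

**Theorem 1.** *The classes satisfy*

$$\mathcal B_1\subsetneq\mathcal B_2\subsetneq\mathcal B_3=\mathcal B_\infty .$$

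*Moreover, $\mathcal B_\infty$ contains every reversible Markov chain, and each of its members is a limit of recordings of spring chains of three walkers.*

Thus the model of Ref. [6] becomes universal at $N=3$ once its two parabolas are replaced by general functions. With the parabolas, all its recordings lie in $\mathcal B_1$, for every $N$ and $\gamma$, because the normal modes are independent walkers.

In the construction (App. E), the outer walkers act as two registers and the middle walker decides which of them may change. We now turn to the two separations.

### B. A displacement inequality

A Hadamard space is a complete CAT(0) space, that is, a complete geodesic space of globally non-positive curvature. Euclidean spaces and complete metric trees are examples. Place the letters of $S$ in a Hadamard space $(Y,d)$ by any map $\psi$, and set

$$M(t)=\mathbb E\,d\big(\psi(V_0),\psi(V_t)\big)^2,\qquad \overline M(s)=\int_0^\infty M(r)\,e^{-r/s}\,\frac{dr}{s}.$$

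**Theorem 2.** *Let $V\in\mathcal B_k$, with $k=1$ or $2$. For all $Y$, $\psi$ and $s,t>0$,*

$$M(t)\le\Big(2+K\,\frac ts\Big)\,\overline M(s). \tag{3}$$

*Here $K=K_1=1$ for depth one, and $K=K_2$ is an absolute constant for depth two.*

*Eq. (3) also holds, with $K=C\ln n$ and $C$ absolute, for limits of functions of any number of independent reversible Markov chains with at most $n\ge2$ states each.*

Eq. (3) plays the role of a Bell inequality: it is linear in observable two-time probabilities and does not depend on the read-out. The recording need not be Markovian or autonomous. If it is a Markov chain, letting $s\to0$ gives

$$M(t)\le K\,t\,M'(0). \tag{4}$$

For Euclidean $Y$, every reversible chain obeys Eq. (4) with $K=1$, by the spectral theorem. Interaction becomes visible only in other geometries, such as trees.

### C. Junctions and long cycles

Taking $Y$ to be a tree gives a criterion that does not involve the values of the rates.

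**Corollary 1.** *Let $V$ be an irreducible reversible Markov chain with stationary law $\nu$. Suppose that deleting a state $o$ splits its transition graph into branches of probabilities $m_1,\dots,m_k$. If $V\in\mathcal B_1$, then*

$$\sum_{a=1}^k\frac{m_a}{2m_a+\nu_o}\le1. \tag{5}$$

*The right-hand side cannot be replaced by a smaller absolute constant.*

In particular, a junction that is rarer than each of three branches certifies interaction. The four-state star with probabilities $(\frac17;\frac27,\frac27,\frac27)$ gives $6/5$ in Eq. (5). Two interacting walkers can approximate it (App. E), which separates $\mathcal B_1$ from $\mathcal B_2$.

The second separation uses graphs of large girth, the length of the shortest cycle.

**Corollary 2.** *The random walk on a finite connected 3-regular graph of girth $\ell\ge32$ violates Eq. (3) for every $K<\ell/(72\pi^2)$. It therefore lies outside $\mathcal B_2$ when $\ell$ is large.*

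There are arbitrarily large such graphs with $n$ vertices and girth of order $\ln n$ [9]. So the order $\ln n$ in Theorem 2 is optimal, and finite-state units of bounded size are never universal.

### D. Resolved positions

Ref. [6] also considers measures that have access to the true positions. In that setting the answer depends on the diffusion constant.

**Theorem 3.** *Let $X$ be a system of $N\ge3$ walkers with diffusion constant $D$.*

*(a) There are pairwise systems $X^n$ of $N$ walkers, with diffusion constants $D_n\to\infty$, whose positions converge to those of $X$.*

*(b) If systems $X^n$ of $N$ walkers converge to $X$ and $D_n\to D$, then their equilibrium laws converge in total variation. If in addition all $X^n$ are pairwise, so is $X$.*

Part (a) uses no hidden walkers and no change of variables. Part (b) needs no uniform regularity of the potentials. It relies on the dynamics, since by (a) pairwise equilibrium laws are weakly dense.

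### E. Information measures

Call a non-negative functional *robust* if it is lower semicontinuous under the convergence of Sec. III. A positive value then survives small errors of observation. For $k=1,2$, define

$$\Phi_k(V)=\inf_{V'\in\mathcal B_k}\int_0^\infty e^{-t}\,\mathrm{JS}\big((V_0,V_t),(V'_0,V'_t)\big)\,dt ,$$

where $V'$ has the same alphabet as $V$ and JS is the Jensen–Shannon divergence between the two laws.

**Corollary 3.**

*(a) On $\mathcal B_\infty$, the measure $\Phi_k$ is continuous and does not increase when letters are merged. It vanishes on $\mathcal B_k$ and is positive whenever Eq. (3) fails with $K=K_k$.*

*(b) A robust functional on $\mathcal B_\infty$ that vanishes on all recordings of three-walker spring chains is identically zero.*

*(c) A robust functional of the positions of $N\ge3$ walkers that vanishes on all pairwise systems vanishes on all systems. Among systems with a prescribed $D$, there is a robust functional that vanishes exactly on the pairwise ones.*

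*Proof.* (a) Continuity follows from the uniform continuity of JS and dominated convergence. Monotonicity follows from data processing. If $\Phi_k(V)=0$, some sequence in $\mathcal B_k$ has two-time laws converging to those of $V$ for almost every $t$. Then $V$ obeys Eq. (3) for almost every $t$, and by continuity for all $t$.

Part (b) follows from Theorem 1, and the first claim of (c) from Theorem 3(a). For the second claim, take the distance to the pairwise systems with the same $D$, in any metric for our convergence, and apply Theorem 3(b). ∎

## V. Discussion

### A. Mechanisms and behaviours

The measure sought in Ref. [6] has two tasks: to ignore uncoupled systems, and to respond only to higher-order mechanisms. For recordings of Eq. (1), the first is possible. The measure $\Phi_1$ is non-trivial, and it vanishes on every discretisation of the centre of mass of the harmonic chain. The second is impossible for robust measures when the read-out is unknown. It becomes possible with resolved positions and a known diffusion constant.

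### B. Relation to earlier work

De las Cuevas and Cubitt [10] showed that pairwise spin models reproduce the static properties of all others, using auxiliary spins whose number grows with the target. Theorem 1 concerns dynamics and uses three walkers for every target.

In homogenisation theory, three-dimensional media of high contrast are known to approximate very general Dirichlet forms [11, 12]. The equality $\mathcal B_3=\mathcal B_\infty$ for unrestricted three-body potentials is a version of that phenomenon, and Lemma 4 is the usual variational argument. The new point is that a spring chain suffices.

The tools behind Theorem 2 come from metric geometry. We use Enflo's quadrilateral argument [13], Ball's Markov type [14], and the estimates of Refs. [15, 16]. Lemma 3 is a version, with explicit constants, of Mendel and Naor's Markov cotype theorem for Hadamard spaces [17]. The cones in Corollary 2 follow Gromov [18] and Kondo [19]. Corollary 1 is related in spirit to Tsirelson's theorem that Brownian motion on three rays cannot be realised in a Brownian filtration [20], although that theorem concerns exact realisations rather than limits. We are not aware of earlier bounds on interaction depth that hold for arbitrary read-outs of arbitrarily many walkers.

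The singular-integral step in Theorem 3(b) follows Allard [21] and De Philippis and Rindler [22]. Measuring integration by a divergence from disconnected models follows Ref. [23]; here the disconnected class includes all read-outs.

### C. Technical considerations on equilibrium and regularity

Detailed balance matters at depth two. Two walkers with a non-reciprocal linear coupling and very weak noise and damping rotate like a clock. A read-out can then use the radius to select a stored trajectory and the angle to replay it. The same caution applies to a single unit with inertia.

The approximating potentials have narrow features and high barriers. The impossibility statements therefore do not rule out inference under a prior bound on the roughness of $U$. The certificates require no such bound.

## VI. Conclusion

For overdamped walkers at equilibrium, a recording through an unknown instantaneous read-out can certify that two walkers interact, or that three do. It cannot certify larger groups or forces beyond pairs. The certificates use only two-time statistics, but they must compare several lags.

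Two limitations remain. We have not computed $K_2$, so the separation of depths two and three is not yet a practical test. Also, Eq. (3) is only shown to be necessary, and an intrinsic description of $\mathcal B_1$ and $\mathcal B_2$ is open.

## Appendix A: Background

### 1. Limits

The generator $L$ of Eq. (1) is the self-adjoint operator on $L^2(\mu)$ with Dirichlet form $D\int|\nabla w|^2d\mu$. The form domain consists of the $w\in H^1_{\rm loc}$ with $w,|\nabla w|\in L^2(\mu)$.

For a stationary reversible Markov process and bounded $g$, the quantity

$$\mathbb E|g(X_t)-g(X_0)|^2=2\langle g,(1-e^{tL})g\rangle$$

is non-decreasing in $t$. Apply this to indicators of letters or to arctangents of coordinates, for which the monotonicity passes to limits. A sequence that converges at rational times to a process continuous in probability is then asymptotically equicontinuous in probability, and so converges at all times. Our convergence is therefore metrisable on the processes we use, and limits of limits are limits.

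**Lemma 1.** *A system of $N$ walkers is a limit of irreducible reversible nearest-neighbour chains on finite boxes of lattices $h\mathbb Z^N$. Every member of $\mathcal B_k$ is a limit of functions of products of such chains, each of dimension at most $k$.*

*Proof.* Give neighbouring sites the jump rates $Dh^{-2}e^{(U(x)-U(y))/2}$. These are reversible for weights proportional to $e^{-U}$. Let the boxes exhaust $\mathbb R^N$, with $h\to0$ fast enough for the stationary laws to converge to $\mu$. The drift and covariance converge locally uniformly to those of Eq. (1), and the jump size tends to zero. Convergence follows from the diffusion approximation theorem [24, Ch. 7, Thm. 4.1].

Apply this to each independent group. Any read-out agrees, outside a set of arbitrarily small $\mu$-measure, with one whose discontinuities form a null set. For the latter, use the continuous mapping theorem. ∎

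### 2. Metric inequalities

In a Hadamard space, $d^2$ is jointly convex along geodesics. If $b$ minimises $z\mapsto\sum_iq_i\,d(z,y_i)^2$, where $q_i\ge0$, then for all $z$

$$\sum_iq_i\,d(z,y_i)^2\ge\sum_iq_i\,d(b,y_i)^2+\Big(\sum_iq_i\Big)d(z,b)^2. \tag{A1}$$

Any four points satisfy

$$d_{13}^2+d_{24}^2\le d_{12}^2+d_{23}^2+d_{34}^2+d_{41}^2. \tag{A2}$$

For these facts see Ref. [25].

A metric space has *Markov type 2 with constant $\sqrt K$* if

$$\mathbb E\,d(g(Z_0),g(Z_m))^2\le Km\,\mathbb E\,d(g(Z_0),g(Z_1))^2$$

for every finite stationary reversible discrete-time chain $Z$, every map $g$ into the space and every $m\ge1$. We use two published bounds.

- Shortest-path metrics of weighted planar graphs have this property with an absolute constant $\sqrt{K_2}$ [16, Cor. 3.3(i)].
- For $p\ge2$, the space $\ell_p$ has it with constant $4\sqrt{p-1}$ [15].

## Appendix B: The displacement inequality

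Let $Z$ be a reversible chain with generator $Q$ and positive stationary law $\nu$. For a map $g$ from its states to $Y$, write

$$M_g(t)=\mathbb E\,d(g(Z_0),g(Z_t))^2,\qquad \mathcal E(g)=\sum_{x\ne y}\nu_xQ_{xy}\,d(g(x),g(y))^2 .$$

Call $Z$ *$K$-diffusive* if $M_g(t)\le Kt\,\mathcal E(g)$ for every Hadamard space $Y$, every $g$ and every $t$.

**Lemma 2.** *Chains on a path are $1$-diffusive. Chains on a planar graph are $K_2$-diffusive. Chains with at most $n\ge2$ states are $C\ln n$-diffusive. A product of independent $K$-diffusive chains is $K$-diffusive.*

*Proof.* On a path, put $\lambda(x)=\sum_{y<x}d(g(y),g(y+1))$. Then $d(g(x),g(x'))\le|\lambda(x)-\lambda(x')|$, with equality for neighbours. Hence

$$M_g(t)\le2\langle\lambda,(1-e^{tQ})\lambda\rangle\le2t\langle\lambda,-Q\lambda\rangle=t\,\mathcal E(g).$$

On a planar graph, give each edge $xy$ the length $d(g(x),g(y))+\eta$. The shortest-path metric dominates $d(g(\cdot),g(\cdot))$. Apply its Markov type inequality to $m$ steps of the transition matrix $1+tQ/m$, and let $m\to\infty$ and $\eta\to0$.

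With at most $n$ states, the image of $g$ embeds isometrically in $\ell_\infty^n$ through its distance functions. It therefore embeds with distortion at most $e$ in $\ell_p$, where $p=\max(2,\ln n)$. The same limiting argument gives $K\le16e^2(p-1)$.

Finally, let $Z$ and $Z'$ be independent. Apply Eq. (A2) to

$$g(Z_0,Z'_0),\quad g(Z_t,Z'_0),\quad g(Z_t,Z'_t),\quad g(Z_0,Z'_t).$$

Reversing $Z$ alone shows that the two diagonals have the same law. Opposite sides have the same law by stationarity. Thus

$$M_g(t)\le\mathbb E\,d\big(g(Z_0,Z'_0),g(Z_t,Z'_0)\big)^2+\mathbb E\,d\big(g(Z_0,Z'_0),g(Z_0,Z'_t)\big)^2 .$$

In each term, condition on the frozen coordinate and use $K$-diffusivity of the other. The two averaged energies add up to $\mathcal E(g)$. Induction covers any number of factors. ∎

The energy $\mathcal E$ is not continuous under our limits, because a read-out may flicker on arbitrarily short timescales. The next lemma replaces it by an observable quantity.

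**Lemma 3.** *For every map $f$ from the states to $Y$ and every $s>0$, there is a map $g$ such that*

$$s\,\mathcal E(g)+2\Delta\le\overline M_f(s),\qquad\text{where }\ \Delta=\sum_x\nu_x\,d(f(x),g(x))^2 .$$

*Proof.* Minimise $F(g)=\frac s2\mathcal E(g)+\Delta$. By convexity and Eq. (A1), the value of $F$ at the pointwise midpoint of $g$ and $g'$ is at most

$$\tfrac12F(g)+\tfrac12F(g')-\tfrac14\sum_x\nu_x\,d(g(x),g'(x))^2.$$

Minimising sequences are therefore Cauchy, and a minimiser $g$ exists.

By reversibility, $g(x)$ minimises

$$z\mapsto s\sum_{y\ne x}Q_{xy}\,d(z,g(y))^2+d(z,f(x))^2 .$$

Let $e(x)$ be the minimum value, so that $\sum_x\nu_xe(x)=s\mathcal E(g)+\Delta$. For each $z\in Y$, Eq. (A1) gives the following pointwise inequality between functions of the state:

$$(1-sQ)\,d(z,g(\cdot))^2+e\le d(z,f(\cdot))^2 .$$

Apply the stochastic matrix $R=(1-sQ)^{-1}=\int_0^\infty e^{rQ}e^{-r/s}\,dr/s$. Evaluating at $x$ with $z=f(x)$ gives

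$$d(f(x),g(x))^2+(Re)(x)\le\sum_yR_{xy}\,d(f(x),f(y))^2 .$$

Average over $\nu$ and use $\nu R=\nu$. ∎

*Proof of Theorem 2.* For a $K$-diffusive chain, the triangle inequality, the Cauchy–Schwarz inequality and Lemma 3 give

$$\sqrt{M_f(t)}\le\sqrt{Kt\,\mathcal E(g)}+2\sqrt\Delta\le\sqrt{Kt/s+2}\,\sqrt{s\mathcal E(g)+2\Delta}\le\sqrt{(Kt/s+2)\,\overline M_f(s)} .$$

Since $\psi(S)$ is finite, Eq. (3) passes to limits by dominated convergence. Lemmas 1 and 2 complete the proof. ∎

## Appendix C: Junctions and long cycles

*Proof of Corollary 1.* Let $h_a(x)$ be the mean time to reach $o$ from $x$ if $x$ lies in branch $a$, and zero otherwise. Then $Qh_a=-1$ on branch $a$ and $Qh_a=0$ on the other branches. Since $Qh_a$ has mean zero, $Qh_a(o)=m_a/\nu_o$. Put

$$j_a=\frac{m_a}{2m_a+\nu_o},\qquad u_a=\frac{j_a}{m_a}h_a,\qquad u=\sum_au_a .$$

Let $Y$ consist of $k$ half-lines glued at their origin. Send $o$ to the origin, and send $x$ in branch $a$ to the point at distance $u_a(x)$ along the $a$th half-line. For points on the same half-line or on different ones,

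$$d(\psi(x),\psi(y))^2=2\sum_a\big(u_a(x)-u_a(y)\big)^2-\big(u(x)-u(y)\big)^2 .$$

Hence $M''(0)=2\|Qu\|^2-4\sum_a\|Qu_a\|^2$, with norms in $L^2(\nu)$. Eq. (4) with $K=1$ forces $M''(0)\le0$. Now

$$\|Qu_a\|^2=\frac{j_a^2}{m_a}+\frac{j_a^2}{\nu_o},\qquad\|Qu\|^2=\sum_a\frac{j_a^2}{m_a}+\frac{(\sum_aj_a)^2}{\nu_o}.$$

Substitution gives $(\sum_aj_a)^2\le\sum_aj_a^2(2m_a+\nu_o)/m_a=\sum_aj_a$, which is Eq. (5).

For sharpness, take $k=2^r$ independent bits $b_h$, indexed by $h\in\mathbb Z_2^r$, each flipping at rate one. Each bit lies in $\mathcal B_1$ (App. E.4), and hence so does any function of them. Record $o$ when $\sum_hb_h$ is even, and record $\sum_hb_hh\in\mathbb Z_2^r$ otherwise.

This process jumps from $o$ to each of $k$ leaves at rate one, and returns at rate $k$. So $\nu_o=1/2$ and $m_a=1/(2k)$. The left side of Eq. (5) equals $k/(k+2)$, which tends to $1$. ∎

*Proof of Corollary 2.* Let the walk jump at total rate one, and give each edge the length $2\pi/\ell$. The graph then has no cycle shorter than $2\pi$. By Berestovskii's theorem, its Euclidean cone is a Hadamard space [26, Thm. II.3.14].

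Place the vertices at radius one. Two vertices at graph distance $q\le\ell/2$ have cone distance $2\sin(\pi q/\ell)\ge4q/\ell$. Neighbours have cone distance at most $2\pi/\ell$, so $M'(0)\le(2\pi/\ell)^2$.

Take $t=\ell/4$. By Chebyshev's inequality, the number $n$ of jumps lies in $[\ell/8,3\ell/8]$ with probability at least $1-16/\ell\ge1/2$. Erasing backtracks from an $n$-step walk leaves a path of expected length at least $n/3$, since each step lengthens it with probability at least $2/3$. For $n\le\ell/2$ this path is a shortest path, as otherwise there would be a cycle shorter than $\ell$. Therefore

$$M(t)\ge\frac12\Big(\frac4\ell\cdot\frac{\ell}{24}\Big)^2=\frac1{72},\qquad tM'(0)\le\frac{\pi^2}{\ell}.$$

So Eq. (4) fails for $K<\ell/(72\pi^2)$. ∎

## Appendix D: From potentials to Markov chains

Fix a reversible chain on $S$ with generator $Q$ and positive stationary law $\nu$. Its conductances are $c_{vv'}=\nu_vQ_{vv'}$, and its Dirichlet form is $\mathcal D(u)=\sum_{\{v,v'\}}c_{vv'}(u_v-u_{v'})^2$.

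In the next lemma, the number $\varepsilon$, the function $r\ge0$ on $\mathbb R^N$, the disjoint sets $\Omega_v\subset\mathbb R^N$ and the functions $w$ depend on a parameter $\delta\to0$. We assume $\varepsilon\to0$.

**Lemma 4.** *Suppose that the following hold.*

*(i) $\int_{\Omega_v}r\to\nu_v$ for each $v$, and $\int r\to1$.*

*(ii) Let $w\in H^1_{\rm loc}$ be a uniformly bounded sequence with $\varepsilon^{-1}\int|\nabla w|^2r$ bounded. Then there is $u\in\mathbb R^S$ such that, along a subsequence,*

$$\int_{\Omega_v}|w-u_v|^2r\to0\ \text{ for each }v,\qquad\liminf\varepsilon^{-1}\!\int|\nabla w|^2r\ge\mathcal D(u).$$

*(iii) For each $u\in\mathbb R^S$ and $\eta>0$, there are uniformly bounded, uniformly Lipschitz functions $w$, equal to $u_v$ on $\Omega_v$ for small $\delta$, with $\limsup\varepsilon^{-1}\int|\nabla w|^2r\le\mathcal D(u)+\eta$.*

*Let $U$ be smooth, with $e^{-U}\ge r$ and $\int(e^{-U}-r)=o(\varepsilon)$. Take $D=1/\varepsilon$, and let $f=v$ on $\Omega_v$. Then the recording $f(X)$ converges to the chain.*

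*Proof.* Fix $h\in\mathbb R^S$. The function $w=(1-L)^{-1}(h\circ f)$ minimises

$$J_\delta(w)=\varepsilon^{-1}\!\int|\nabla w|^2d\mu+\|w-h\circ f\|^2_{L^2(\mu)} .$$

It satisfies $|w|\le\max|h|$ and $J_\delta(w)\le J_\delta(0)\le\max h^2$. Likewise, $u^*=(1-Q)^{-1}h$ is the unique minimiser of $J(u)=\mathcal D(u)+\|u-h\|^2_{L^2(\nu)}$.

By (i) and (iii), $\limsup J_\delta(w)\le J(u^*)$. The excess $e^{-U}-r$ is negligible here because the test functions are uniformly Lipschitz. By (i) and (ii), every subsequence has a further subsequence along which $\|w-u\circ f\|\to0$ and $J(u)\le\liminf J_\delta(w)$, for some $u$. Hence $u=u^*$.

We have shown that, for $F(\lambda)=\lambda$ and every $h$,

$$\Big\|F\big((1-L)^{-1}\big)(h\circ f)-\big[F\big((1-Q)^{-1}\big)h\big]\circ f\Big\|_{L^2(\mu)}\to0 .$$

Iteration extends this to polynomials $F$. Both resolvents have spectrum in $[0,1]$, so it extends to all continuous $F$ on that interval. Choosing $F(\lambda)=e^{t(1-1/\lambda)}$ gives

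$$\|e^{tL}(h\circ f)-(e^{tQ}h)\circ f\|\to0.$$

The Markov property and induction on the number of times finish the proof. ∎

**Smoothing.** We will use products $\prod_jk_j(\ell_jx)$, where the $\ell_j$ are linear maps onto $\mathbb R$ or $\mathbb R^2$ with trivial common kernel. Each $k_j\ge0$ will be bounded, compactly supported and continuous almost everywhere.

Replace $k_j$ by its supremum over balls of radius $\eta$, mollify at radius $\eta$, and add $\eta e^{-|\cdot|^2}$. The result is smooth, positive and at least $k_j$. As $\eta\to0$, it tends to $k_j$ almost everywhere under a fixed Gaussian bound. By dominated convergence, for each $\delta$ we can make all factors smooth and positive while increasing the integral of the product by at most $\varepsilon^2$.

## Appendix E: $N=3$ random walkers

### 1. Bipartite chains

Consider a reversible chain with lower states $i=1,\dots,n$ of probabilities $\alpha_i$, and upper states $j=1,\dots,n'$ of probabilities $\beta_j$. Each lower state is joined to each upper state by a conductance $c_{ij}>0$, and there are no other transitions.

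We may assume that there are positive continuous functions $a_i,b_j$ on $[0,1]$ with

$$a_i(0)=\alpha_i,\quad b_j(0)=\frac1{n'},\quad a_i(1)=\frac1n,\quad b_j(1)=\beta_j,\quad\int_0^1\frac{dy}{a_ib_j}=\frac1{c_{ij}}. \tag{E1}$$

To see this, cut $[0,1]$ into $nn'$ equal intervals indexed by $(k,l)$. On interval $(k,l)$, put

$$1/a_i=nn'(\mathbf 1_{i=k}+\eta)/c_{kl},\qquad 1/b_j=\mathbf 1_{j=l}+\eta .$$

The integrals tend to $1/c_{ij}$ as $\eta\to0$. A modification on an arbitrarily small set makes the functions continuous with the required end values. So Eq. (E1) is solvable for a dense set of conductances, which suffices.

### 2. The potential

Write the positions as $(x,y,z)$, and set $\varepsilon=\delta^4$. Let

$$I_i=(6i,6i+\delta),\qquad J=(6,6n+1),\qquad J'=(6,6n'+1).$$

We define the following factors.

- $P(x)$ equals $1/\delta$ on $I_1\cup\dots\cup I_n$, equals $\delta$ on the rest of $J$, and vanishes elsewhere. The factor $P'(z)$ is defined likewise on $J'$.
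- $m(y)$ equals $1/\delta$ on $(0,\delta)\cup(1-\delta,1)$, equals $\varepsilon$ on $[\delta,1-\delta]$, and vanishes elsewhere.
- $a$ and $b$ are fixed positive continuous functions on $\mathbb R$ with $a(y-6i)=a_i(y)$ and $b(y-6j)=b_j(y)$ for $y\in[0,1]$.

Let $R$ be continuous, with slope one on the intervals $[6i+2,6i+5]$, $i\in\mathbb Z$, and slope zero elsewhere. Put

$$A(x,y)=e^{-[R(x+1-y)-R(x)]/\delta},\qquad B(y,z)=e^{-[R(z)-R(z-y)]/\delta},$$

$$r=P(x)\,m(y)\,P'(z)\,a(y-x)\,b(y-z)\,A(x,y)\,B(y,z).$$

Call the intervals $[6i+3,6i+4]$ *walls*. For $0<y<1$ we have:

- $e^{-(1-y)/\delta}\le A\le1$. The upper bound is attained for $x\in I_i$, and the lower bound for $x$ in a wall.
- $e^{-y/\delta}\le B\le1$. The upper bound is attained for $z\in I_j$, and the lower bound for $z$ in a wall.

The $x$-walls are thus open near $y=1$, and the $z$-walls near $y=0$. The sets representing the states are

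$$\Omega_i^-=I_i\times(0,\delta)\times J',\qquad\Omega_j^+=J\times(1-\delta,1)\times I_j .$$

They are joined by the channels $C_{ij}=I_i\times(\delta,1-\delta)\times I_j$, on which, uniformly,

$$r=\varepsilon\delta^{-2}a_i(y)b_j(y)\,(1+o(1)). \tag{E2}$$

We check the hypotheses of Lemma 4. Constants $C$ do not depend on $\delta$.

**(i)** The box $I_i\times(0,\delta)\times I_j$ has mass tending to $\alpha_i/n'$. The box $I_i\times(1-\delta,1)\times I_j$ has mass tending to $\beta_j/n$. The mass outside these boxes is $O(\delta)$.

**(ii)** On each box $\Omega=\Omega_i^-$ or $\Omega_j^+$ we have $1/C\le r\le C\delta^{-3}$. Bounded energy therefore gives $\int_\Omega|\nabla w|^2\le C\varepsilon$. Let $\bar w$ be the mean of $w$ on $\Omega$. The Poincaré inequality for boxes of bounded diameter gives $\int_\Omega|w-\bar w|^2\le C\varepsilon$, and hence $\int_\Omega|w-\bar w|^2r\le C\delta$. Pass to a subsequence along which the means converge to numbers $u_i^-$ and $u_j^+$.

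On the face of $\Omega$ that meets the channels,

$$\int_{\rm face}|w-\bar w|^2\le\frac2\delta\int_\Omega|w-\bar w|^2+2\delta\int_\Omega|\partial_yw|^2\le C\delta^3 .$$

Each channel end has area $\delta^2$, so the mean of $|w-\bar w|^2$ over it tends to zero. Along almost every line of a channel, Cauchy–Schwarz and Eq. (E1) give

$$\int_\delta^{1-\delta}a_ib_j|\partial_yw|^2dy\ge c_{ij}\,|w(x,1-\delta,z)-w(x,\delta,z)|^2 .$$

Average over $(x,z)\in I_i\times I_j$, use Eq. (E2), and sum over the channels. This gives the lower bound $\mathcal D(u)$.

**(iii)** Take piecewise linear partitions of unity $\chi_i(x)$ and $\chi'_j(z)$ that equal one on $I_i$ and $I_j$ respectively and vary only inside the walls. Let $\vartheta_{ij}(y)$ be $0$ for $y\le\delta$ and $1$ for $y\ge1-\delta$, with derivative proportional to $1/(a_ib_j)$ in between. Set

$$w=\sum_{i,j}\chi_i(x)\chi'_j(z)\big[(1-\vartheta_{ij}(y))\,u_i^-+\vartheta_{ij}(y)\,u_j^+\big].$$

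These functions are uniformly bounded and Lipschitz, and they take the required values on $\Omega_i^-$ and $\Omega_j^+$.

For $y<\delta$, the gradient vanishes unless $x$ lies in a wall. There $r\le C\delta^{-3}e^{-1/\delta}=o(\varepsilon)$. The layer $y>1-\delta$ is treated in the same way. The middle layer outside the channels has mass $O(\varepsilon\delta)$. By Eqs. (E1) and (E2), channel $C_{ij}$ contributes $c_{ij}(u_i^--u_j^+)^2+o(1)$.

### 3. Spring form

We can write $r=k_1(x)k_2(y)k_3(z)\,l_1(y-x)\,l_2(z-y)$, where

$$k_1=Pe^{R/\delta},\qquad k_2=m,\qquad k_3=P'e^{-R/\delta},$$

$$l_1(\xi)=a(\xi)e^{-R(1-\xi)/\delta},\qquad l_2(\xi)=b(-\xi)e^{R(\xi)/\delta}.$$

Let $\Lambda=6\max(n,n')+1$. Setting $l_1$ and $l_2$ to zero outside $[-\Lambda,\Lambda]$ does not change $r$. With $H=4\Lambda$, define

$$k(\xi)=k_1(\xi)+k_2(\xi-H)+k_3(\xi-3H),\qquad l(\xi)=l_1(\xi-H)+l_2(\xi-2H).$$

The factor $k$ confines a walker to one of three windows. The factor $l$ allows consecutive walkers to occupy only windows $(1,2)$ or $(2,3)$. Therefore

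$$k(x_1)k(x_2)k(x_3)\,l(x_2-x_1)\,l(x_3-x_2)=r(x_1,\,x_2-H,\,x_3-3H).$$

Smooth $k$ and $l$ as in App. D, and put $\phi=-\ln k$ and $W=-\ln l$. By Lemma 4, the bipartite chain is a limit of recordings of three-walker spring chains.

### 4. Fewer walkers

If $n'=1$, delete $z$, $P'$ and $B$, and replace $b(y-z)$ by $b_1(y)$. The bounds $1/C\le r\le C\delta^{-3}$ still hold on the boxes. The verification above is unchanged, except that the channel cross-section $\delta^2$ becomes $\delta$, also in Eq. (E2). Thus every star-shaped chain lies in $\mathcal B_2$.

If also $n=1$, delete $x$ in the same way. Thus every irreducible two-state chain lies in $\mathcal B_1$.

### 5. Proof of Theorem 1

Take a reversible chain with stationary law $\nu$ and conductances $c_{vv'}$. By approximation, assume that all are positive. Form a bipartite chain with a lower and an upper copy of each state $v$, both of probability $\nu_v/2$. Join lower $v$ to upper $v'$ by the conductance $c_{vv'}/2$ if $v\ne v'$, and by any positive conductance if $v=v'$.

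From either copy of $v$, the rate of moving to a copy of $v'\ne v$ is $c_{vv'}/\nu_v$. Forgetting the copy therefore recovers the original chain. So every reversible chain is a limit of recordings of three-walker spring chains. By Lemma 1, the same holds for every member of $\mathcal B_\infty$.

The four-state star of Sec. IV C lies in $\mathcal B_2\setminus\mathcal B_1$. The chains of Corollary 2 with large girth lie in $\mathcal B_3\setminus\mathcal B_2$. ∎

## Appendix F: $N\ge3$ resolved random walkers

### 1. Proof of Theorem 3(a)

By Lemma 1, it suffices to approximate an irreducible reversible chain on points $p_v\in\mathbb R^N$, with at least two states. For each edge $e=vv'$ of positive conductance $c_e$, put $d^e=p_{v'}-p_v$. After an arbitrarily small perturbation of the points, we may assume the following.

- Distinct points differ in every coordinate.
- The segments $[p_v,p_{v'}]$ meet only at common endpoints.
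- For distinct indices $i,j,k$ and edges $e,e',e''$ that are not all equal,

$$d^e_j\,d^{e'}_k\,d^{e''}_i\ne d^e_i\,d^{e'}_j\,d^{e''}_k. \tag{F1}$$

The second condition is generic because $N\ge3$. The third is generic because, by unique factorisation, its two sides are different polynomials in the coordinates.

Let $\Omega_v$ be the open cube of half-side $\Lambda\delta$ centred at $p_v$, where $\Lambda=2\max_e|d^e|$. For $e=vv'$, put $t_i=(x_i-p_{v,i})/d_i^e$ and define the tube

$$C_e=\{x:\ 0<t_1<1,\ |t_i-t_j|<\delta\text{ for all }i,j\}.$$

It is a cylinder with axis $d^e$ and volume of order $\delta^{N-1}$. With $q=\binom N2$ and $\varepsilon=\delta^{1/q}$, set

$$r=\sum_v\frac{\nu_v}{|\Omega_v|}\mathbf 1_{\Omega_v}+\varepsilon\sum_e\frac{c_e|d^e|^2}{|C_e|}\mathbf 1_{C_e}=:\sum_Th_T\mathbf 1_T ,$$

where $T$ runs over the cubes and tubes.

**Pair structure.** Let $T^{ij}$ be the projection of $T$ on coordinates $i,j$, and put $k_{ij}=\sum_Th_T^{1/q}\mathbf 1_{T^{ij}}$. Expand $\prod_{i<j}k_{ij}(x_i,x_j)$. Each term assigns a set $T$ to each pair of indices. Every $T$ is defined by constraints on at most two coordinates, so the constant assignments sum to $r$.

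In any other assignment, two pairs that share an index receive different sets. If only cubes are used, the term vanishes for small $\delta$. Otherwise its height is $O(\delta^{-N}(\varepsilon\delta)^{1/q})$.

We claim that the support of such a term has volume $O(\delta^N)$. If it uses a cube, some coordinate is confined to an interval of length $O(\delta)$. If it uses only tubes, there is a triple $i,j,k$ whose three pairs do not all receive the same tube. These tubes fix three linear forms in $(x_i,x_j,x_k)$ to within $O(\delta)$. The forms are independent by Eq. (F1), so again some coordinate is confined. Once $x_i$ is confined, the set assigned to $\{i,l\}$ confines $x_l$ for each $l$. This proves the claim.

The non-constant terms thus have total mass $O((\varepsilon\delta)^{1/q})=O(\varepsilon^{1+1/q})$. Smoothing the $k_{ij}$ gives a pairwise potential with $e^{-U}\ge r$ and $\int(e^{-U}-r)=o(\varepsilon)$.

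**Hypotheses of Lemma 4.** Condition (i) is immediate. Writing $\langle\cdot\rangle_T$ for the mean over $T$,

$$\varepsilon^{-1}\!\int|\nabla w|^2r=\sum_v\frac{\nu_v}\varepsilon\langle|\nabla w|^2\rangle_{\Omega_v}+\sum_ec_e|d^e|^2\langle|\nabla w|^2\rangle_{C_e}.$$

For (ii), the Poincaré inequality gives $\langle|w-u_v|^2\rangle_{\Omega_v}\to0$ along a subsequence. The end pieces $\{t_1<\delta\}$ and $\{t_1>1-\delta\}$ of $C_e$ lie in $\Omega_v$ and $\Omega_{v'}$, and each fills a fixed fraction of its cube. The means of $w$ over them therefore tend to $u_v$ and $u_{v'}$. By Cauchy–Schwarz along lines parallel to $d^e$, the squared difference of these means is at most $|d^e|^2\langle|\nabla w|^2\rangle_{C_e}$. This proves (ii).

For (iii), work near segment $e$ with the axial coordinate $\tau=(x-p_v)\cdot d^e/|d^e|^2$. Let $w=u_v$ for $\tau\le\eta$, let $w=u_{v'}$ for $\tau\ge1-\eta$, and interpolate linearly. On sufficiently thin neighbourhoods of the segments these definitions agree, since overlaps occur only near common endpoints. A cut-off extends $w$ to a bounded Lipschitz function independent of $\delta$. For small $\delta$, its energy is at most $\mathcal D(u)/(1-2\eta)^2$. As $\eta$ is arbitrary, (iii) follows.

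Lemma 4 now shows that $f(X)$ converges to the chain. At each time, $X_t$ is within $O(\delta)$ of $p_{f(X_t)}$ with probability tending to one. So the positions converge, with $D=1/\varepsilon\to\infty$. ∎

### 2. Proof of Theorem 3(b)

Let $\rho_n$ and $\rho$ be the equilibrium densities. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$. Choose $w^i\in C_c^\infty$ equal to $x_i$ near the support of $\chi$, and put $w_n^i=e^{sL_n}w^i$.

For fixed $i$, the functions $\Gamma_n(s)=\mathbb E[w^i(X^n_0)w^i(X^n_s)]$ are convex and converge to the corresponding function $\Gamma$ for $X$. Their derivatives therefore converge for $s>0$. The spectral theorem and $(1-e^{-s\lambda})^2\le1-e^{-s\lambda}$ give

$$D_n\!\int|\nabla(w^i-w^i_n)|^2\rho_n\le D_n\!\int|\nabla w^i|^2\rho_n+\Gamma_n'(s)\ \longrightarrow\ D\!\int|\nabla w^i|^2\rho+\Gamma'(s).$$

This is where $D_n\to D$ is used. The limit tends to zero as $s\to0$. Given $\eta>0$, we can thus fix $s$ so that $\int|\nabla(w^i-w_n^i)|^2\rho_n\le\eta^2$ for all $i$ and all large $n$. Also $\|L_nw_n^i\|_{L^2(\rho_n)}\le\|w^i\|_\infty/s$.

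Set $\sigma_n=\chi\rho_n$. Since $\rho_nL_nw=D_n\operatorname{div}(\rho_n\nabla w)$, we have $\partial_i\sigma_n=\operatorname{div}E^i+F^i$, where

$$E^i=\chi\rho_n\nabla(w^i-w^i_n),\qquad F^i=D_n^{-1}\chi\rho_nL_nw_n^i+\rho_n\nabla\chi\cdot\nabla w_n^i .$$

For large $n$, these satisfy $\|E^i\|_{L^1}\le\eta$ and $\|F^i\|_{L^1}\le C_\eta$.

Let $G$ be the fundamental solution of the Laplacian, and let $\kappa_h$ be a radial mollifier of radius $h$. By the mean value property, $G_h=G-\kappa_h*G$ is supported in the ball of radius $h$. By scaling, $\|\nabla G_h\|_{L^1}=Ch$. Computing $\Delta G_h*\sigma_n$ gives

$$\sigma_n-\kappa_h*\sigma_n=\sum_i\partial_iG_h*F^i+\sum_{i,k}\partial_i\partial_k\Delta^{-1}\big(E^i_k-\kappa_h*E^i_k\big).$$

The operators $T=\partial_i\partial_k\Delta^{-1}$ satisfy the weak-type bound $|\{|Tg|>\lambda\}|\le C\|g\|_{L^1}/\lambda$ [27]. Hence

$$\big|\{|\sigma_n-\kappa_h*\sigma_n|>\lambda\}\big|\le C(hC_\eta+\eta)/\lambda .$$

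By weak convergence, $\kappa_h*\sigma_n\to\kappa_h*(\chi\rho)$ in $L^1$. Letting $n\to\infty$, then $h\to0$, then $\eta\to0$, we obtain $\chi\rho_n\to\chi\rho$ in measure. As $\chi$ is arbitrary, every subsequence has a further subsequence along which $\rho_n\to\rho$ almost everywhere. Scheffé's lemma gives convergence in total variation.

Finally, a function is pairwise exactly when all its mixed finite differences in three distinct coordinates vanish. This follows by expanding it in mixed differences about the origin. If these differences vanish for every $\ln\rho_n$, then for each choice of increments they vanish almost everywhere for $\ln\rho$. By continuity they vanish everywhere, so $U$ is pairwise. ∎

## References

[1] T. Schreiber, Phys. Rev. Lett. **85**, 461 (2000).

[2] P. L. Williams and R. D. Beer, arXiv:1004.2515 (2010).

[3] F. E. Rosas et al., PLoS Comput. Biol. **16**, e1008289 (2020).

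[4] F. E. Rosas et al., Nat. Phys. **18**, 476 (2022).

[5] F. J. Pérez-Reche, *Higher-order interactions in complex systems: mechanisms, behaviour, representation and reducibility*, arXiv:2609.20142 (2026).

[6] A. Liardi, M. I. Sas, G. Blackburne, W. J. Knottenbelt, P. A. M. Mediano and H. J. Jensen, *Simple physical systems as a reference for multivariate information dynamics*, arXiv:2504.10372 (2025).

[7] N. Dehghani, arXiv:2610.19487 (2026).

[8] A. S. Sørensen and K. Mølmer, Phys. Rev. Lett. **86**, 4431 (2001).

[9] P. Erdős and H. Sachs, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12**, 251 (1963).

[10] G. De las Cuevas and T. S. Cubitt, Science **351**, 1180 (2016).

[11] U. Mosco, J. Funct. Anal. **123**, 368 (1994).

[12] M. Camar-Eddine and P. Seppecher, Math. Models Methods Appl. Sci. **12**, 1153 (2002).

[13] P. Enflo, Ark. Mat. **8**, 103 (1969).

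[14] K. Ball, Geom. Funct. Anal. **2**, 137 (1992).

[15] A. Naor, Y. Peres, O. Schramm and S. Sheffield, Duke Math. J. **134**, 165 (2006); arXiv:math/0410422.

[16] J. Ding, J. R. Lee and Y. Peres, Geom. Funct. Anal. **23**, 1207 (2013); arXiv:1208.6088.

[17] M. Mendel and A. Naor, Anal. Geom. Metr. Spaces **1**, 163 (2013); arXiv:1301.3963.

[18] M. Gromov, Geom. Funct. Anal. **13**, 73 (2003).

[19] T. Kondo, Math. Z. **271**, 343 (2012).

[20] B. Tsirelson, Geom. Funct. Anal. **7**, 1096 (1997).

[21] W. K. Allard, Proc. Sympos. Pure Math. **44**, 1 (1986).

[22] G. De Philippis and F. Rindler, Ann. of Math. **184**, 1017 (2016).

[23] M. Oizumi, N. Tsuchiya and S. Amari, Proc. Natl. Acad. Sci. USA **113**, 14817 (2016).

[24] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[25] K.-T. Sturm, Contemp. Math. **338**, 357 (2003).

[26] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature* (Springer, 1999).

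[27] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, 1970).
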